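# Bad Data without Spanning: Price Discrimination under Cost Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farboodi, Haghpanah and Shourideh (2025) show that a monopolist's data affect welfare monotonically only if two demand curves span all the others. We show that this restriction depends on marginal cost being known. Suppose that the cost $c$ is random, the segmentation does not depend on it, all types share a range of prices, and marginal revenue is monotone in every segment. Then every refinement weakly lowers expected total surplus, for all such families with elasticities at least $a>1$, if and only if $c^a$ has a nonincreasing density. For consumer surplus the exponent is $2a-1$. The first guarantee therefore requires the standard deviation of $\log c$ to be at least $1/a$, and Pareto productivity attains this bound. With $k$ cost levels, analytic demand, and interior prices that move independently, monotonicity requires that $k+1$ curves span the family. This number is also tight.

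## 1 Introduction

A rule on the use of consumer data is written once and then applies for years, to many sellers. Its author rarely knows what those sellers will learn about their customers. Farboodi, Haghpanah and Shourideh (2025), henceforth FHS, therefore ask when data are good or bad *per se*, so that every refinement of every segmentation moves welfare in the same direction. Their answer is restrictive: all demand curves must be linear combinations of two of them. Even three constant-elasticity curves fail this test. They conclude that beneficial data generally exist, even when no new market is opened.

Their regulator does know the seller's marginal cost exactly. We ask how far their answer extends when he knows only its distribution. The seller observes her cost and prices optimally in each segment. The same data are used at every cost, and the regulator evaluates expected welfare.

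An example shows that the answer can change completely. Let valuations lie in $[1,2]$ and let the cost be uniform on $(0,2]$. Take any number of types with elastic demand, such that marginal revenue is monotone in every market. Then every refinement satisfies
$$\Delta\,\text{consumer surplus}=-2\,\Delta\,\text{profit}.$$
Consumers lose two dollars for each dollar that data earn the seller. No spanning condition is needed, and the shapes of the demand curves do not enter.

Our results place this example in a general theory and show how much cost uncertainty it needs. They concern *regular* families, in which types share a range of prices and the seller's second-order condition holds in every market.

**First result.** We give a sufficient condition for monotonicity that involves only markups and the cost distribution. When cost has a smooth density $g$, data are bad for consumers if the markup times $g'/g$ never exceeds two. They are bad for total surplus if it never exceeds one. On a compact range of prices, the condition is also necessary for every family whose span is dense, such as the constant-elasticity family.

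**Second result.** Our main result identifies the cost distributions under which data are bad for *all* regular families with elasticities at least $a>1$. For total surplus, these are exactly the distributions for which $c^a$ has a nonincreasing density. It follows that the standard deviation of log cost must be at least $1/a$, the largest Lerner index allowed. Pareto-distributed productivity attains the bound. Below it, finitely many constant-elasticity curves already admit beneficial data. No cost distribution gives the opposite guarantee that data are always good.

**Third result.** With $k$ possible costs, a spanning condition survives. If demand is analytic and the $k$ prices are interior and move independently, a monotone family has dimension at most $k+1$. This dimension is attained however close together the costs are. The two curves of FHS are the case $k=1$.

Section 2 sets up the model, Section 3 gives the first result, and Section 4 gives the other two. Proofs are in the Appendix.

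### 1.1 Related Literature

The classical literature signs the effect of price discrimination at a known cost, using output and demand curvature (Pigou, 1920; Robinson, 1933; Varian, 1985; Aguirre, Cowan and Vickers, 2010). Bergemann, Brooks and Morris (2015) study all segmentations when valuations can be learned perfectly. We take residual uncertainty and the monotonicity question from FHS. Kuwahara (2026) asks a parallel question about public information on a common demand state, at a known cost.

Deng, Li, Tang and Zhang (2026) add a random cost, with our timing, to the model of Bergemann, Brooks and Morris. They describe the attainable surplus pairs as the projection of a polytope. Arieli, Babichenko, Madmon and Tennenholtz (2025) study regret when the cost is unknown. These papers ask what a designer can achieve, whereas we ask when all refinements are ranked.

The closest technique is that of Bergemann, Heumann and Wang (2026). They study segmentation when the seller screens with quality, and their supply function plays the role of our cost distribution. The consumer-surplus part of our equation (2) is their representation by *local information rents*. They maximize it over all segmentations of valuations and find, under regularity conditions, that no segmentation is best exactly when demand is elastic enough relative to supply. Our sufficient condition is a short step from their representation, using the curvature of the local rent. The converse for arbitrary cost distributions and the two tight bounds need different arguments and are, to our knowledge, new.

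The link between monotonicity and concavity in beliefs follows Kamenica and Gentzkow (2011). Kolotilin, Corrao and Wolitzky (2022) show that concavity generically fails with a one-dimensional action and three or more states. They also note that $k$-dimensional actions call for posteriors on at most $k+1$ states. Our Theorem 3 has the same count, but it restricts the demand curves themselves and needs no genericity beyond its rank condition. Bounds on the log-slope of a density play a similar role in the study of background risk by Mu, Pomatto, Strack and Tamuz (2024).

## 2 Model

Types $\theta$ lie in a compact metric space $\Theta$, and type $\theta$ has demand curve $D(\cdot,\theta)$. All types share a range of prices $I$. Either $I=(0,\infty)$, or $I=[\underline p,\overline p]\subset(0,\infty)$, in which case we call the family *truncated*. A truncated curve is constant below $\underline p$ and zero above $\overline p$.

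The seller's marginal cost $c>0$ has distribution function $G$. It is independent of types and of her data. A degenerate $G$ is the case studied by FHS.

A market is a distribution $\mu\in\Delta\Theta$. Its demand, density of valuations, and marginal revenue (per unit of quantity) at price $p$ are
$$D_\mu(p)=\int D(p,\theta)\,d\mu(\theta),\qquad f_\mu=-D_\mu',\qquad \varphi_\mu(p)=p-\frac{D_\mu(p)}{f_\mu(p)}.$$
Its elasticity is $pf_\mu/D_\mu$. A subscript $\theta$ denotes the market containing only type $\theta$.

**Assumption 1 (Regularity).**

1. On $I\times\Theta$, the function $D\ge0$ and its first three price derivatives are continuous, and $f_\theta>0$.
2. For every market $\mu$, $\varphi_\mu'>0$ on $I$.
3. Expected first-best surplus is bounded: $\sup_\theta\mathbb E\int_c^\infty D(v,\theta)\,dv<\infty$.

The derivative of $(p-c)D_\mu(p)$ is $f_\mu(p)(c-\varphi_\mu(p))$, so part 2 is the seller's second-order condition. Let $K_\mu$ be the image of the interior of $I$ under $\varphi_\mu$. For $c\in K_\mu$ the optimal price is interior and equals $\varphi_\mu^{-1}(c)$. The markup is then $m_\mu(c)=\varphi_\mu^{-1}(c)-c$.

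If $I=(0,\infty)$, every cost lies in $K_\mu$. In a truncated family, the other costs lead to a price at an endpoint of $I$, or to no sales when $c\ge\overline p$.

Let $CS(\mu)$ and $\Pi(\mu)$ be consumer surplus and profit, averaged over costs. Welfare with weight $\rho\in\mathbb R$ on profit is
$$W^\rho(\mu)=CS(\mu)+\rho\,\Pi(\mu).$$
Thus $\rho=0$ is consumer surplus and $\rho=1$ is total surplus. The $\alpha$-surplus of FHS is proportional to $W^\rho$ with $\rho=(1-\alpha)/\alpha$.

A segmentation $\sigma$ is a distribution over markets whose mean is the prior, and its welfare is $\mathbb E_\sigma W^\rho(\mu)$. It *refines* $\sigma'$ if there are random markets $\mu\sim\sigma$ and $\mu'\sim\sigma'$ with $\mathbb E[\mu\mid\mu']=\mu'$. We write $\Delta CS$ and $\Delta\Pi\ge0$ for the changes that a refinement causes.

## 3 Welfare-Monotonicity with a Random Cost

**Definition 1.** Information is *monotonically bad* for weight $\rho$ (IMB) if, at every prior, every refinement has $\Delta CS+\rho\Delta\Pi\le0$. It is *monotonically good* (IMG) if the reverse inequality always holds.

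The characterization uses two objects. The first is the open range of marginal revenues at price $v$,
$$J(v)=\Big(\min_\theta\varphi_\theta(v),\ \max_\theta\varphi_\theta(v)\Big).$$
The second does not depend on demand:
$$\Psi(v,x)=(v-x)\,G(x)+\rho\int_0^xG(t)\,dt.\tag{1}$$

Call a truncated family *rich* if its span is dense in $C^2(I)$. This is the opposite extreme from being spanned by two curves. The family $\{p^{-\theta}:\theta\in[a,b]\}$ is rich whenever $a<b$. It is regular if $a>1$ and $(b-a)^2<4a(a-1)$ (Lemma 5).

**Theorem 1 (Monotonicity without spanning).** *Fix any cost distribution, any weight $\rho$, and a regular family.*

*(i) If $\Psi(v,\cdot)$ is concave (convex) on $J(v)$ for every $v$ in the interior of $I$, then IMB (IMG) holds.*

*(ii) If the family is truncated and rich, the converse holds.*

Demand matters only through the intervals $J(v)$, that is, through the lowest and highest elasticity at each price.

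### 3.1 Proof Sketch

The seller charges at most an interior price $v$ exactly when $c\le\varphi_\mu(v)$. Integrating over prices gives
$$W^\rho(\mu)=L(\mu)+\int_I f_\mu(v)\,\Psi\big(v,\varphi_\mu(v)\big)\,dv,\tag{2}$$
where $L$ is linear. When segments are weighted by $f_\mu(v)$, a refinement is a mean-preserving spread of $\varphi_\mu(v)$. Jensen's inequality then gives (i).

The converse is harder. A refinement moves marginal revenue at all prices at once, so the integral could be concave even though some of its terms are not. Moreover, $G$ need not have a density.

We therefore work one cost at a time. Suppose a small split of $\mu$ raises profit at cost $c$ by $y(c)$. We show that, to leading order, it changes welfare at that cost by
$$-(m_\mu y)'(c)-(2-\rho)\,y(c).\tag{3}$$
In a rich family, $y$ can be concentrated near any chosen cost. The sign of the expectation of (3) then restricts $G$ locally, and this restriction is the curvature condition on $\Psi$.

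### 3.2 Interpretation and Bounds

If $G$ has a differentiable density $g$, then
$$\Psi_{xx}(v,x)=-2g(x)+(v-x)\,g'(x)+\rho\,g(x).\tag{4}$$
The last term is the profit gain. The first two describe what happens to consumers when data disperse marginal revenue at price $v$.

1. *Selection.* Prices fall in segments with few inframarginal buyers per marginal buyer, and rise in segments with many. This always hurts consumers, by twice the profit gain.
2. *Frequency.* If $g$ is increasing, the cost draws at which data push the price below $v$ are more likely than those at which they push it above. This helps consumers in proportion to the markup $v-x$.

As $G$ concentrates at a point, $g'/g$ takes large values of both signs and the second effect dominates. This suggests why monotonicity is so fragile when the cost is known.

Applying Theorem 1 to (4), with $\rho=-\overline r$ and $\rho=-\underline r$ as defined below, gives bounds.

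**Corollary 1.** *Suppose the family is regular and $G$ has a positive $C^1$ density on each $J(v)$. Let $\underline r$ and $\overline r$ be the infimum and supremum of*
$$(v-x)\frac{g'(x)}{g(x)}-2$$
*over interior $v$ and $x\in J(v)$, and suppose both are finite. Then every refinement satisfies*
$$\underline r\,\Delta\Pi\le\Delta CS\le\overline r\,\Delta\Pi.$$
*If the family is truncated and rich, neither constant can be improved.*

The bounds in Theorem 2 of FHS involve third derivatives of revenue. These involve only markups and the cost density. A uniform density gives $\underline r=\overline r=-2$, which is the example in the Introduction.

**Example 1 (Three regimes).** Take any truncated regular family with elasticities above one. Let $G(c)=(c/\overline p)^\gamma$ on $(0,\overline p]$, with $\gamma>1$. At elasticity $e$ we have $x=v(1-1/e)$, so the expression in Corollary 1 is $(\gamma-1)/(e-1)-2$.

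| All elasticities lie in | Consumer surplus | Total surplus |
|---|---|---|
| $(1,\ (\gamma+1)/2]$ | IMG | IMG |
| $[(\gamma+1)/2,\ \gamma]$ | IMB | IMG |
| $[\gamma,\ \infty)$ | IMB | IMB |

All three monotone regimes thus occur in infinite-dimensional families. In this example, high-cost sellers price at the ceiling $\overline p$. Example 2 below has interior prices throughout.

## 4 How Much Cost Uncertainty Is Needed?

Consider a regulator who knows only that demand is regular and that all elasticities are at least $a$. Our main result says exactly when he can conclude that data are bad.

**Theorem 2 (Lower bound on cost uncertainty).** *Fix $a>1$ and $\rho\le2$, and let*
$$\gamma=1+(2-\rho)(a-1).$$
*Fix any $b>a$ with $(b-a)^2<4a(a-1)$, and any cost distribution on $(0,\infty)$.*

*(i) The following are equivalent.*

- *(A) IMB holds for every regular family whose elasticities are at least $a$ throughout $I$.*
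- *(B) IMB holds for every finite truncated family of curves $p^{-\theta}$ with $\theta\in[a,b]$.*
- *(C) $c^\gamma$ has a nonincreasing density on $(0,\infty)$.*

*(ii) These conditions imply*
$$\operatorname{sd}(\log c)\ge1/\gamma.$$
*Among the distributions that satisfy them, equality holds exactly when productivity $1/c$ is Pareto with index $\gamma$.*

*(iii) IMG fails for some family in (B).*

For total surplus, $\gamma=a$. For consumer surplus, $\gamma=2a-1$. If elasticities are at least four, the two guarantees need a standard deviation of log cost of at least $1/4$ and $1/7$.

Since $b$ may be arbitrarily close to $a$, the equivalence of (A) and (B) has a strong meaning. A regulator who does not know the price range gains nothing from learning that demand is isoelastic with elasticities close to $a$. A cost distribution that makes data bad for those families makes them bad for every regular family above the elasticity floor.

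The theorem also measures how good data can be below the bound. Let $s=\operatorname{sd}(\log c)$, and take any $r\ge-2$ with $s\,[1+(2+r)(a-1)]<1$. Setting $\rho=-r$ shows that some refinement of a family in (B) has $\Delta CS>r\Delta\Pi$. As $s$ falls to zero, the possible gain to consumers per dollar of profit grows at least at rate $1/s$.

The proof applies (3) near the market with constant elasticity $a$, where the markup is $c/(a-1)$. The resulting inequality says that the distribution function of $c^\gamma$ is concave. Every such cost distribution is a mixture of power laws, and each power law satisfies Theorem 1(i).

### 4.1 An Example That Attains the Bound

**Example 2.** Let $D(p,\theta)=p^{-\theta}$ on $(0,\infty)$, with $\theta\in[3/2,2]$. At cost one, these are the curves that FHS use in their Section 4.2 to illustrate non-monotonicity. At every known cost, any three of them admit a refinement that raises total surplus (see Theorem 3(i) with $k=1$).

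Now let $G(c)=c^{3/2}$ on $(0,1]$. First-best surplus is at most $2\,\mathbb E[1/c]=6$, so the family is regular. Every price is interior and every type is served. Since $c^{3/2}$ is uniform, every refinement weakly lowers expected total surplus, for the whole continuum of types. Here $\operatorname{sd}(\log c)=2/3$, which is the bound.

More generally, (C) holds when productivity is Pareto with any index $\beta\le\gamma$. It is also preserved when the cost is multiplied by an independent positive shock.

Pareto productivity is standard in models of heterogeneous firms (Chaney, 2008), and we may read $G$ as a population of monopolists with the same demand and data. Sales to a type with constant elasticity $a$ then have a Pareto tail with index $\beta/(a-1)$. The condition for total surplus says that this index is at most the gross markup $a/(a-1)$. For comparison, Axtell (2001) estimates a tail index of firm sizes close to one.

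### 4.2 Finitely Many Cost Levels

No discrete distribution satisfies (C). For such distributions, spanning returns in a weaker form.

Let $G$ have support $\{c_1,\dots,c_k\}$. Say that *prices move independently* if the map from markets to the $k$ optimal prices has rank $k$ at some full-support market. For $k=1$, this says only that the types' monopoly prices are not all equal.

**Theorem 3 (Spanning with $k$ costs).** *Fix $\rho$ and a cost distribution with $k$ support points. Consider finite, truncated, regular families in which all optimal prices are interior and prices move independently.*

*(i) If the curves are real-analytic and IMB or IMG holds, then their span has dimension at most $k+1$.*

*(ii) There is such a family of $k+1$ linearly independent polynomial curves for which IMB holds, and another for which IMG holds. Each property survives all small $C^3$ perturbations of the curves.*

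Within this class, a monotone analytic family of dimension $d$ needs at least $d-1$ cost levels. Part (ii) holds even when the costs are nearly equal. So an arbitrarily small amount of cost uncertainty is enough to break the necessity of two-curve spanning, although a guarantee for all families needs the dispersion in Theorem 2.

### 4.3 Discussion

**Competition.** The guarantee for consumers extends to symmetric oligopoly. Suppose the firms share the cost and the segmentation, and play a symmetric pure-strategy equilibrium in each market. Let $I=(0,\infty)$ and let $D$ be total demand at a common price, so that consumer surplus is still $\int_p^\infty D$. Redefine $f$ so that $pf/D$ is a firm's own-price elasticity, and impose Assumption 1 with this $f$.

The equilibrium price solves $\varphi_\mu(p)=c$, so (2) holds for $\rho=0$. The proof of Theorem 1(i) goes through because $D_\mu$ and $f_\mu$ are still linear in $\mu$. Hence data are monotonically bad for consumers if own-price elasticities are at least $a$ and $c^{2a-1}$ has a nonincreasing density.

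**Scope.** The segmentation must not depend on the realized cost. If it can be tailored to each cost, the analysis of FHS applies cost by cost. We also make no claim about irregular markets or types with different price ranges.

Condition (C) needs some probability on costs near zero, because (A) covers every price range. For a given truncated family, Theorem 1 places no restriction on the shape of $G$ below $(1-1/a)\underline p$.

## 5 Conclusions

The two-curve spanning condition is a consequence of knowing the seller's cost. With $k$ cost levels it becomes a $(k+1)$-curve condition, under the hypotheses of Theorem 3. When $c^a$ has a nonincreasing density it disappears, and regularity and an elasticity floor of $a$ are enough to make every refinement bad for total surplus. That guarantee needs a standard deviation of log cost of at least $1/a$, and Pareto productivity shows that no larger bound is valid.

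# Appendix

## A Proofs

Throughout, $\kappa=2-\rho$. Splitting a prior into two markets shows that IMB (IMG) implies that $W^\rho$ is concave (convex) on $\Delta\Theta$. Scaling demand leaves prices unchanged and scales welfare, so the same curvature holds on the cone of positive measures. For finite $\Theta$, the converse follows from Jensen's inequality.

### A.1 Proof of Theorem 1

#### Statement (i)

**Lemma 1.** *Equation (2) holds. In a truncated family, $W^\rho$ is weakly continuous on $\Delta\Theta$.*

*Proof.* Up to one point, the prices in $I$ above the optimal price are those with $\varphi_\mu(v)\ge c$. So consumer surplus at cost $c$ is
$$\int_ID_\mu(v)\,\mathbf 1\{c\le\varphi_\mu(v)\}\,dv.$$
Integrating the derivative of profit from the optimal price upward shows that profit is
$$(\overline p-c)^+D_\mu(\overline p)+\int_If_\mu(v)\,(\varphi_\mu(v)-c)^+\,dv.$$
When $I=(0,\infty)$ the first term is absent, because $D_\mu$ is decreasing and integrable at infinity and so $pD_\mu(p)\to0$.

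Take expectations, using $D_\mu=f_\mu\cdot(v-\varphi_\mu)$ and $\mathbb E(x-c)^+=\int_0^xG$. This gives (2), with $L(\mu)=\rho D_\mu(\overline p)\,\mathbb E(\overline p-c)^+$ in the truncated case and $L=0$ otherwise.

On a compact $I$, weak convergence of markets implies uniform convergence of $D_\mu$ and $\varphi_\mu$. The optimal price then converges at each cost, and bounded convergence gives continuity. ∎

Suppose $\Psi(v,\cdot)$ is concave on each $J(v)$. The convex case is symmetric.

If $J(v)$ is empty, the integrand of (2) at $v$ is linear in $\mu$. Otherwise, note that both endpoints of $J(v)$ are strictly increasing in $v$. For all but countably many $v$, neither is an atom of $G$, so $\Psi(v,\cdot)$ is continuous and concave on the closure of $J(v)$.

For such $v$, the perspective $(f,q)\mapsto f\,\Psi(v,q/f)$ is concave on the cone where $f>0$ and $q/f$ lies in that closure. The pair
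$$\big(f_\mu(v),\ f_\mu(v)\varphi_\mu(v)\big)=\big(f_\mu(v),\ vf_\mu(v)-D_\mu(v)\big)$$
lies in this cone and is linear in $\mu$. By conditional Jensen, a refinement weakly lowers the expectation of the integrand at $v$.

It remains to integrate over $v$. Fubini's theorem applies because the absolute value of the integrand integrates to at most $CS(\mu)+|\rho|\Pi(\mu)$, which is bounded by Assumption 1. ∎

#### Statement (ii)

Let $I$ be compact. Take $D\in C^3(I)$ with $D\ge0$, $f=-D'>0$ and $\varphi'>0$, and put $h=D/f$. For $u\in C^2(I)$ define
$$A_u=u+hu',\qquad Y_u=\frac{A_u^2}{f\varphi'},\qquad H_u=-\frac{(hY_u)'}{\varphi'}-\kappa Y_u.\tag{5}$$
The value $H_u(p)$ is jointly continuous in $(D,u,p)\in C^3\times C^2\times I$.

**Lemma 2.** *Let $u\in C^3(I)$, and suppose the optimal price $p$ for $D$ at cost $c$ is interior. Welfare at cost $c$ under demand $D+tu$ is $C^2$ in $t$ near zero. At $t=0$ its second derivative is $H_u(p)$, and the derivative of the price is $A_u(p)/(f\varphi')(p)$.*

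*Proof.* Write $D^t=D+tu$. For small $t$, its marginal revenue is still increasing, so the optimal price $P(c,t)$ solves
$$D^t(P)+(P-c)(D^t)'(P)=0.$$
At $t=0$ we have $p-c=h(p)$. There the left side has derivative $-f\varphi'$ in $P$ and $A_u$ in $t$. By the implicit function theorem, $P$ is $C^2$, with $P_t=A_u/(f\varphi')$ and $P_c=1/\varphi'$ at $t=0$.

Let $\pi(c,t)$ be profit and $S(c,t)$ consumer surplus. The envelope theorem gives $\pi_t=(P-c)u(P)$. Hence $\pi_{tt}=A_uP_t=Y_u$ at $t=0$.

Now define
$$B(c,t)=(P-c)^2D^t(P)+\int_P^{\overline p}(v-c)D^t(v)\,dv.$$
The partial derivative of the right side in $P$ is $(P-c)$ times the left side of the first-order condition, so it vanishes. Therefore
$$B_c=-2\pi-S,\qquad B_t=(P-c)^2u(P)+\int_P^{\overline p}(v-c)u(v)\,dv.$$
Both are $C^2$, so $B$ is $C^3$. At $t=0$, $B_{tt}=(P-c)A_uP_t=(hY_u)(P)$. Exchanging the order of differentiation,
$$S_{tt}=-2\pi_{tt}-\partial_cB_{tt}=-2Y_u-\frac{(hY_u)'}{\varphi'}.$$
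Adding $\rho\pi_{tt}$ gives $H_u(p)$. ∎

Since $C^2(I)$ is separable, a rich family contains a countable set of types $\Theta_0$ whose curves have a dense span $\mathcal U_0$. Let $M$ be the set of markets with positive mass on each type in $\Theta_0$.

**Lemma 3.** *Suppose IMB holds for a truncated, rich, regular family. Then for every $\mu\in M$ and every $z\in C^1_c(K_\mu)$,*
$$\int\big[(m_\mu z^2)'+\kappa z^2\big]\,dG\ge0.\tag{6}$$
*Under IMG the inequality is reversed.*

*Proof.* Let $D=D_\mu$ and define
$$Q(u)=\int_{K_\mu}H_u\big(\varphi^{-1}(c)\big)\,dG(c).$$
This is a continuous quadratic form on $C^2(I)$. Let $N$ be the subspace on which $A_u$ vanishes at both endpoints of $I$.

*Step 1: $Q\le0$ on $N\cap\mathcal U_0$.* Take $u\in N\cap\mathcal U_0$. For small $|t|$, the curve $D+tu$ is the demand of a positive measure on $\Theta$. At each endpoint $u=-hu'$, so
$$\frac{D+tu}{f-tu'}=h.$$
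Marginal revenue at the endpoints is therefore independent of $t$, and so is the set $K_\mu$ of costs with an interior price.

For $c\notin K_\mu$, the seller's choice is fixed and welfare is affine in $t$. For $c\in K_\mu$, Lemma 2 applied at $D+tu$ bounds the second derivative uniformly in $c$ and small $t$. We may thus differentiate under the expectation, and the second derivative of $W^\rho$ at $t=0$ is $Q(u)$. Concavity gives $Q(u)\le0$.

*Step 2: $Q\le0$ on $N$.* A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So $N\cap\mathcal U_0$ is dense in $N$, and the claim follows by continuity.

*Step 3: choice of $u$.* Put $A=(z\circ\varphi)\sqrt{f\varphi'}$. This is a $C^1$ function supported in the interior of $I$, where $D>0$. Let
$$u(p)=D(p)\int_{\underline p}^p\frac{A(v)f(v)}{D(v)^2}\,dv.$$
Then $u\in C^2(I)$ and $A_u=A$, so $u\in N$. Also $Y_u=z^2\circ\varphi$ and $hY_u=(m_\mu z^2)\circ\varphi$. Hence $-Q(u)$ is the left side of (6). ∎

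**Lemma 4.** *Let $F$ be locally bounded and right-continuous on an open interval. Suppose every point has a neighborhood $O$ such that $\int F\,(z^2)''\le0$ for all $z\in C_c^\infty(O)$. Then $F$ is concave.*

*Proof.* Take a smooth $z$ supported in $(0,1)$ with $\int z^2=1$, and let $F_\varepsilon(x)=\int F(x+\varepsilon s)z(s)^2\,ds$. By hypothesis, each point has a neighborhood on which $F_\varepsilon''\le0$ for all small $\varepsilon$. By right-continuity, $F_\varepsilon\to F$ pointwise. So $F$ is locally concave, and hence concave. ∎

We now prove statement (ii) for IMB. The proof for IMG reverses the inequalities.

Fix an interior $v$ and $x_0\in J(v)$. Marginal revenue $\varphi_\mu(v)$ is an average of the $\varphi_\theta(v)$ with weights proportional to $f_\theta(v)\,d\mu$. By mixing a market in $M$ with the two types that attain the endpoints of $J(v)$, we obtain $\mu\in M$ with $\varphi_\mu(v)=x_0$. Then $x_0\in K_\mu$.

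Moving $\mu$ slightly toward each of those two types gives $\mu_1,\mu_2\in M$ with $\varphi_{\mu_1}(v)>x_0>\varphi_{\mu_2}(v)$ and $x_0\in K_{\mu_1}\cap K_{\mu_2}$. On a neighborhood $O$ of $x_0$,
$$m_{\mu_1}(c)<v-c<m_{\mu_2}(c).$$
So there are positive $C^1$ functions $\lambda_1,\lambda_2$ on $O$ with $\lambda_1+\lambda_2=1$ and $\lambda_1m_{\mu_1}+\lambda_2m_{\mu_2}=v-c$.

Take $z\in C_c^\infty(O)$ and put $y=z^2$. Apply (6) to $\mu_i$ and $z\sqrt{\lambda_i}$, and add the two inequalities:
$$\int\big[((v-c)y)'+\kappa y\big]\,dG\ge0.$$
Since $(v-x)y''=[(v-x)y'+y]'$, integration by parts gives
$$\int\Psi(v,x)\,y''(x)\,dx=-\int\big[(v-c)y'+y-\rho y\big]\,dG=-\int\big[((v-c)y)'+\kappa y\big]\,dG\le0.$$
By Lemma 4, $\Psi(v,\cdot)$ is concave on $J(v)$. ∎

### A.2 Proof of Theorem 2

**Lemma 5.** *Let $1<a<b$. Every truncation of $\{p^{-\theta}:\theta\in[a,b]\}$ is rich. If $(b-a)^2<4a(a-1)$, then $\varphi_\mu'>0$ in every market.*

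*Proof.* Suppose a continuous linear functional $T$ on $C^2(I)$ vanishes on the family. The function $\theta\mapsto T(p^{-\theta})$ is entire, so it vanishes everywhere. Taking $\theta=0,-1,-2,\dots$ shows that $T$ vanishes on polynomials, which are dense in $C^2(I)$. So $T=0$, and the span is dense.

The elasticity $e(p)$ of market $\mu$ is the mean of $\theta$ under weights proportional to $p^{-\theta}d\mu$. Let $\tau(p)$ be the variance of $\theta$ under the same weights. Then $pe'=-\tau$ and $\varphi_\mu=p(1-1/e)$, so
$$\varphi_\mu'=\frac{e(e-1)-\tau}{e^2}.$$
This is positive because $\tau\le(b-a)^2/4<a(a-1)\le e(e-1)$. ∎

**(A) implies (B).** The families in (B) are regular by Lemma 5.

**(B) implies (C).** Fix a compact $I$ and take $\Theta=[a,b]$. By (B), $W^\rho$ is concave on finitely supported markets. By Lemma 1 it is continuous, and hence concave on all markets. So IMB holds and Lemma 3 applies.

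Take $z\in C_c^1(0,\infty)$. Choose $I$ so large that the support of $z$ lies in $K_{\delta_a}$, where $\delta_a$ is the market containing only type $a$. Apply (6) to $(1-\varepsilon)\delta_a+\varepsilon\mu$ with $\mu\in M$, and let $\varepsilon\to0$. The markup converges to $c/(a-1)$ in $C^1$ on the support of $z$. Multiplying by $a-1$ and writing $y=z^2$,
$$\mathbb E\big[c\,y'(c)+\gamma\,y(c)\big]\ge0.\tag{7}$$

Let $F$ be the distribution function of $c^\gamma$. Given $\zeta\in C_c^\infty(0,\infty)$, put $z(c)=c^{-\gamma/2}\zeta(c^\gamma)$. Then $cy'+\gamma y=\gamma\,(\zeta^2)'(c^\gamma)$. So (7) gives
$$\int F\,(\zeta^2)''=-\int(\zeta^2)'\,dF\le0.$$
By Lemma 4, $F$ is concave on $(0,\infty)$. Since $F(0+)=0$, this is (C).

**(C) implies (A).** By Khinchin's theorem (Feller, 1971, Section V.9), a positive random variable has a nonincreasing density if and only if it is distributed as a product of two independent positive variables, one of them uniform on $(0,1)$. So we may write
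$$c=Z\,U^{1/\gamma},\tag{8}$$
with $U$ uniform and $Z>0$ independent of $U$. Thus $G$ is a mixture of the distributions $\min\{1,(x/\overline c)^\gamma\}$ over values $\overline c$ of $Z$. Because $\Psi$ is linear in $G$, it suffices to check concavity for one such distribution.

The elasticity floor gives $J(v)\subset(v(1-1/a),v)$, so $(v-x)/x\le1/(a-1)$ on $J(v)$. For $x<\overline c$, equation (4) and $\gamma-1=\kappa(a-1)\ge0$ give
$$\Psi_{xx}=g(x)\Big[(\gamma-1)\frac{v-x}{x}-\kappa\Big]\le0.$$
For $x>\overline c$, $\Psi$ is affine in $x$. If $\overline c\in J(v)$, then $\Psi$ is continuous there and its slope $(v-x)g+(\rho-1)G$ jumps down. So $\Psi(v,\cdot)$ is concave on $J(v)$, and Theorem 1(i) gives (A).

**Statement (ii).** By (8),
$$\operatorname{Var}(\log c)=\operatorname{Var}(\log Z)+1/\gamma^2,$$
where both sides may be infinite. Equality in the bound holds exactly when $Z$ is constant, that is, when $1/c$ is Pareto with index $\gamma$.

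**Statement (iii).** If IMG held for every family in (B), inequality (7) would be reversed and $F$ would be convex on $(0,\infty)$. A bounded nondecreasing convex function on $(0,\infty)$ is constant. This contradicts $F(0+)=0$ and $F(\infty)=1$. ∎

### A.3 Proof of Theorem 3

Let $w_j>0$ be the probability of $c_j$. Consider a demand curve with interior optimal prices $p_1,\dots,p_k$, and define
$$\ell_j(u)=A_u(p_j)=u(p_j)+(p_j-c_j)\,u'(p_j).$$
By Lemma 2 and (5), the second derivative of welfare in direction $u$ is
$$Q(u)=\sum_jw_jH_u(p_j)=\sum_j\ell_j(u)\,x_j(u).\tag{9}$$
Here $x_j(u)$ is a linear combination of $u(p_j)$, $u'(p_j)$ and $u''(p_j)$. Its coefficient on $u''(p_j)$ is $-2w_jh^2/(f\varphi'^2)$ evaluated at $p_j$, which is nonzero.

#### Statement (i)

Let $\mathcal U$ be the span of the family. By Lemma 2, the derivative of $p_j$ in direction $u$ is a positive multiple of $\ell_j(u)$. So $\ell_1,\dots,\ell_k$ are linearly independent on $\mathcal U$ wherever the price map has rank $k$. This holds on an open set of full-support markets, whose price vectors fill some open box $O_1\times\dots\times O_k$.

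At each such market, monotonicity makes $Q$ semidefinite on $\mathcal U$. Take $u\in\mathcal U$ with $\ell_j(u)=0$ for all $j$. Take $\tilde u\in\mathcal U$ with $\ell_1(\tilde u)=1$ and $\ell_j(\tilde u)=0$ for $j>1$. By (9),
$$Q(u+\varepsilon\tilde u)=\varepsilon x_1(u)+\varepsilon^2x_1(\tilde u).$$
This has one sign for all $\varepsilon$ only if $x_1(u)=0$. Hence $x_1$ is a linear combination of the $\ell_j$. It follows that, for every price vector in the box, the $k+2$ functionals
$$u(p_1),\quad u'(p_1),\quad u''(p_1),\quad\ell_2(u),\ \dots,\ \ell_k(u)\tag{10}$$
are linearly dependent on $\mathcal U$.

Suppose $\dim\mathcal U\ge k+2$. We choose a price vector in the box at which they are independent. The Wronskian of three linearly independent analytic functions cannot vanish on an interval. So we can choose $p_1\in O_1$ to make the first three functionals independent.

Now suppose $p_1,\dots,p_{j-1}$ have been chosen, where $2\le j\le k$. The $j+1\le k+1$ functionals fixed so far all vanish on some nonzero $u\in\mathcal U$. If $u(p)+(p-c_j)u'(p)$ vanished on $O_j$, then $(p-c_j)u(p)$ would be constant on $I$ by analyticity. Since $u(p_1)=0$, this would force $u=0$. So some $p_j\in O_j$ has $\ell_j(u)\ne0$, which makes $\ell_j$ independent of the earlier functionals.

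After step $k$, the functionals in (10) are independent, a contradiction. ∎

#### Statement (ii)

Let $D(p)=p^{-2}$ on a compact interval whose interior contains the optimal prices $p_j=2c_j$. For each $j$, choose a smooth $u_j$ that vanishes near every $p_i$ with $i\ne j$, and that has $u_j(p_j)=1$ and $u_j'(p_j)=0$. We are free to choose $u_j''(p_j)$, so we can make $x_j(u_j)<0$ for every $j$. By (9),
$$Q\Big(\sum_jt_ju_j\Big)=\sum_jt_j^2\,x_j(u_j),$$
which is negative definite in $t$.

Consider the family $\{D,\ D+\varepsilon u_1,\dots,D+\varepsilon u_k\}$. Its markets have demand $D+\varepsilon\sum_j\mu_ju_j$. For small $\varepsilon>0$, the family is regular, demand is positive, and prices are interior. The Hessian of $W^\rho$ in $(\mu_1,\dots,\mu_k)$ is $\varepsilon^2$ times a form uniformly close to the one above. It is therefore negative definite on the whole simplex, and IMB holds.

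We have $\ell_j(D)=0$, $\ell_j(u_j)=1$, and $\ell_j(u_i)=0$ for $i\ne j$. So the $k+1$ curves are linearly independent, and for small $\varepsilon$ prices move independently.

All these properties persist under small $C^3$ perturbations, by continuity and the compactness of the simplex. Polynomials are dense in $C^3(I)$, so the curves can be taken to be polynomials. Choosing $x_j(u_j)>0$ instead gives IMG. ∎
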